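# A RECURSIVE LENGTH MEASURE FOR WHICH PROGRAM MINIMIZATION NEEDS ONLY POLYNOMIALLY MANY COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Schubert reduced the finding of minimal programs to the verification of programs by an exhaustive search. The cost of this reduction is studied for input-output tables on an optimal universal machine. With ordinary program length the cost is exponential: any learner that always guesses a shortest program for its data can be refuted exponentially often. The main result is that the choice of length measure is responsible. There is a recursive length measure, never exceeding ordinary length, under which a suitable choice among the exactly minimal programs is refuted only polynomially often, whatever the order of the data. The minimal length of every table is then attained on a subtable of polynomial size, and the chosen program has polynomial ordinary length. All bounds are polynomial in the minimal length and the size of the largest entry, and do not depend on the number of entries. Programs may be partial, the choice among minimal programs is limiting recursive, and running time is not bounded. It is also shown that, with ordinary length, short lists containing nearly minimal programs cannot be computed even for tables with two entries.

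**KEY WORDS AND PHRASES:** minimal programs, program length measures, limiting recursion, inductive inference, Occam's razor, counterexamples, dual Helly number.

## 1. INTRODUCTION

Schubert [1] asked how hard it is to find a minimal program meeting a given description. In the hierarchy generated by Gold's limit operator [2], he showed that it is no harder than verifying programs and enumerating them by length. His procedure tries the programs one after another, shortest first, so it may try some $2^n$ of them before reaching one of length $n$.

Induction without the requirement of minimality can be far more economical. Suppose the data fit a program of length at most $n$. The majority vote of the surviving programs of that length is refuted at most $n$ times, since each refutation eliminates at least half of them [3, 4]. But the vote need not be a minimal program.

The question considered here is whether exact obedience to Occam's razor must be paid for by exhaustive search. Schubert, following Pager, allowed a wide choice of length measures. Pager [5, 6] had shown that no choice makes minimization for finite tables recursively solvable. It turns out that the choice does decide whether exponentially or only polynomially many counterexamples are needed.

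The closest earlier work concerns learning from counterexamples with a restricted class of guesses. Angluin [7] gave superpolynomial lower bounds for several familiar classes. Balcázar, Castro, Guijarro and Simon [8] showed that the cost is governed by the number of entries needed to witness that a table fits no member of the class. This is now called the dual Helly number. Chase and Freitag [9] enlarge the class of guesses so that the corresponding number for total functions is small. Hanneke, Livni and Moran [10] show that sparse majority votes suffice as guesses when the data fit the original class.

Minimization demands more. Once votes are declared to be short, a table that fits only a vote becomes short as well, and it must be learned with guesses that are no longer. Votes of votes merely repeat the difficulty. What is needed is a small class that contains the given programs and suffices for learning *itself*. On a universal machine, this class must also be built without knowing which computations halt.

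Section 2 gives the lower bounds for ordinary length. Section 3 constructs such classes and from them the new measure; Theorem 4 is the main result. The concluding remarks relate it to Schubert's community of inference machines.

## 2. THE COST OF MINIMIZATION WITH ORDINARY LENGTH

Programs, inputs and outputs are binary strings. The partial function computed with program $p$ is written $\phi_p$ and identified with its graph. Throughout, the machine is assumed to be *optimal*: for every partial recursive $\psi$ there is a recursive $\tau$ with $\phi_{\tau(q)}(x)=\psi(q,x)$ and $|\tau(q)|\le |q|+O(1)$.

An *entry* is a pair $(x,y)$, and its *size* is $|x|+|y|$. A *table* $T$ is a finite function. Its largest entry size is $\ell(T)$, with $\ell(\emptyset)=0$. As in [1], $p$ is a *program for* a function $f$ if $f\subseteq\phi_p$. Cardinality is denoted by $\#$.

A *length measure* $\|\cdot\|$ assigns a natural number to each program, with finitely many programs of each length. The least length of a program for $T$ is $\|T\|$, and a program for $T$ of that length is *minimal*. For the ordinary length $|p|$, the least length is written $K(T)$.

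A *minimizing learner* receives entries one at a time and always guesses a minimal program for those received. It makes a *mistake* when its guess does not produce the next entry, whether through a wrong output or through divergence.

One might first try to shorten the search by computing a short list of candidates. For a single entry this is possible: a list of polynomial size can be computed that contains a program minimal to within an additive constant [11, 12]. For functions specified by programs it is impossible [13]. The failure begins at two entries.

**Theorem 1.** Fix $d\ge2$ and a recursive function $F$ such that $F(T,j,k)$ is always a list of at most $2^j$ programs. For all $k\ge 2d$ and $0\le j\le k$ there is a table $T$ with $d$ entries of size $O(k)$ such that $K(T)\le k+O(\log k)$, while every program for $T$ in $F(T,j,k)$ is longer than
$$b=dk-(d-1)j-2d .$$

**Proof.** Let $X$ consist of all strings of the least length for which $\#X>d^2\,2^{k+3b+1}$. Given $g:X\to\{0,1\}^k$ and $a\in\{0,1\}^k$, each $d$-element set $D\subseteq X$ yields the table $\{(x,g(x)\oplus a):x\in D\}$. Let $q_{g,a}(p)$ be the fraction of sets $D$ whose table has $p$ on its list.

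For uniformly random $g$, the mean $q(p)$ of $q_{g,a}(p)$ does not depend on $a$, and $\sum_p q(p)\le2^j$. Disjoint sets $D$ give independent tables, so the variance is at most $d^2/\#X$. By Chebyshev's inequality and a union bound, some $g$ satisfies
$$q_{g,a}(p)\le q'(p):=q(p)+2^{-b}$$
for all $a$ and all $|p|\le b$. The first such $g$ is computable from $j$ and $k$. All its tables therefore have $K(T)\le k+O(\log k)$.

Suppose that each of these tables has a program of length at most $b$ on its list. Let $\alpha(p,a)$ be the fraction of $x\in X$ with $\phi_p(x)=g(x)\oplus a$. Then $\sum_a\alpha(p,a)\le1$. For a given $a$, the program $p$ is both listed and correct on a fraction at most $\min\{\alpha(p,a)^d,q'(p)\}$ of the sets $D$. With sums taken over $|p|\le b$, Hölder's inequality gives
$$2^k\le\sum_{p,a}\alpha(p,a)\,q'(p)^{1-1/d}\le\sum_p q'(p)^{1-1/d}\le (2^{j+2})^{1-1/d}(2^{b+1})^{1/d}.$$
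Thus $dk\le(d-1)(j+2)+b+1=dk-1$, a contradiction. ∎

A second possibility is to let counterexamples guide the search. Call a table *critical* if each of its proper subtables has smaller minimal length. Every minimizing learner can be made to err on every entry of a critical table $T$. Indeed, until all of $T$ has been presented, the guess is too short to be a program for $T$, and an entry it omits can be presented next.

**Theorem 2.**

(a) With ordinary length, for all large $e$ there is a critical table $T$ with more than $2^e/3$ entries such that $K(T)$ and $\ell(T)$ are $O(e)$.

(b) Let a length measure, recursive or not, satisfy $\|T\|\le\pi(K(T))$ and $K(T)\le\pi(\|T\|)$ for some polynomial $\pi$ and all tables. Then for all large $e$ it has a critical table $T$ with at least $2^e/e^{O(1)}$ entries such that $\|T\|$ and $\ell(T)$ are $e^{O(1)}$.

**Proof.** Consider the polynomials of degree less than $d$ over the field with $2^e$ elements, each written as a string of $de$ bits. For each such $P$ let
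$$T_P=\{(PQ,0),\ (QP,1):Q\ne P\},$$
where juxtaposition denotes concatenation. Then $K(T_P)\le de+O(1)$. Any two of these $2^{de}$ tables contradict each other, so they require different programs.

For field elements $u,w$, let $p_{u,w}$ output 0 if the first polynomial in its input has value $w$ at $u$, and 1 otherwise. Its length is at most $2e+c$ for a constant $c$. A given entry of $T_P$ is omitted by $p_{u,P(u)}$ for at most $d-1$ values of $u$. Hence every subtable of $T_P$ with at most $2^e/d$ entries has $K\le 2e+c$.

For (a), take $n=2e+c$ and $d=3$. For (b), assume that $\pi$ has natural coefficients, and take $n=\pi(2e+c)$ and $d=\pi(n)+1$. In either case, counting programs shows that some $T_P$ has minimal length greater than $n$. Its subtables with at most $2^e/d$ entries have minimal length at most $n$. A smallest subtable of minimal length greater than $n$ is therefore critical and has the required size. ∎

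## 3. VOTES AND A NEW LENGTH MEASURE

**Definitions.** Let $C$ be a finite nonempty indexed family of partial functions, called *voters*. Give each voter $c$ a rational *tolerance* $r_c\in[0,1/2)$. For an entry $v$, let $a(v,c)$ be 0 if $v\in c$, and 1 otherwise. Extend $a$ linearly to probability vectors in either argument.

A probability vector $b$ on $C$ defines the *vote*
$$h_b=\Big\{v: a(v,b)\le\sum_c b_cr_c\Big\}.$$
Every entry of $h_b$ is supported by more than half the weight, so $h_b$ is a partial function. If all the weight is on $c$, then $h_b=c$. A set of entries is *covered* if it is contained in some vote.

The family is *$t$-isolated on* a finite set $E$ of entries if, for every probability vector $\lambda$ on $E$, at most $t$ voters minimize $a(\lambda,c)-r_c$.

The first lemma provides isolation for all $\lambda$ at once. Its proof combines three known devices: sampling a mixed strategy [14, 15], using geometrically distributed shifts to make near ties rare [16], and replacing random choices by a potential function [17].

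**Lemma 1.** Let $E$ be a finite nonempty set of entries, and let $W\ge1$ and $1/w\ge2$ be integers. There is an algorithm, uniform in these data, that receives at most $W$ tables contained in $E$ and assigns each one, on arrival, a tolerance in $[0,w)$. At every stage the family received is $t$-isolated on every finite set of entries, where
$$t=O\big(w^{-2}\log^2(2W)\,\log(\#E+1)\big).$$

**Proof.** Entries outside $E$ are omitted by all the tables, so they may be identified with a single entry $*$. Put $R=E\cup\{*\}$ and
$$L=\lceil\log_2W\rceil+1,\qquad \sigma=w/L,\qquad s=2/\sigma^2,\qquad d=s\sigma .$$
Both $s$ and $d$ are integers. The tolerances will be $r_c=k_c\sigma$ with integers $0\le k_c<L$.

A *test* consists of a sequence $(v_1,\dots,v_s)\in R^s$ and an integer $u\in[-s,2s]$. For a test and a table $c$, put $X_c=\sum_i a(v_i,c)$ and consider the conditions
$$A_c:\ X_c-k_cd\le u,\qquad\qquad B_c:\ X_c-k_cd\le u-2d .$$
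Let $y_c=\mathbf 1[A_c]-8\cdot\mathbf 1[B_c]$. The *score* of the test is $Y=\sum_c y_c$, summed over the tables received. Let $\Phi$ be the sum of $(5/4)^Y$ over all tests. When $c$ arrives, the algorithm chooses $k_c\in\{0,\dots,L-1\}$ to minimize the new value of $\Phi$.

*All scores remain small.* Suppose $k_c$ were instead random, taking each value $k\ge0$ with probability $2^{-k-1}$. For a fixed test, $A_c$ has the form $k_c\ge k_0$ with $k_0\ge0$. The condition $B_c$ implies $A_c$ and holds whenever $k_c\ge k_0+2$. Thus $\Pr(B_c\mid A_c)\ge1/4$. Since
$$\tfrac34\cdot\tfrac54+\tfrac14\big(\tfrac45\big)^7<1,$$
the expectation of $(5/4)^{y_c}$ is at most 1.

The event $k_c<L$ has probability $1-2^{-L}$. The actual choice therefore multiplies $\Phi$ by at most $(1-2^{-L})^{-1}$. As $W2^{-L}\le1/2$, the potential never exceeds twice its initial value $(3s+1)(\#R)^s$. Hence every test has
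$$Y\le\log_{5/4}\big(2(3s+1)(\#R)^s\big)=O(s\log\#R).\tag{1}$$

*Many ties would force a large score.* Fix a probability vector $\lambda$ on $R$. Put $p_c=a(\lambda,c)$ and $g=\min_c(p_c-r_c)$. Form a random test by taking $u=\lfloor sg\rfloor+d$ and drawing the $v_i$ independently from $\lambda$.

Then $X_c$ is binomial with mean $sp_c$. Let $F_c$ be its distribution function, and put $u_c=u+k_cd$ and $u_c^*=\lfloor sp_c\rfloor+d$. It follows that
$$\Pr(A_c)=F_c(u_c),\qquad \Pr(B_c)=F_c(u_c-2d),\qquad u_c\le u_c^*,$$
with $u_c=u_c^*$ when $c$ attains the minimum. Since $2d^2/s=4$, Hoeffding's inequality gives
$$F_c(u_c^*)\ge1-e^{-4},\qquad F_c(u_c^*-2d)\le e^{-4}.$$

A binomial distribution function is log-concave on the integers, being the sequence of partial sums of a log-concave sequence. Thus $F_c(j-2d)/F_c(j)$ is nondecreasing in $j$ wherever it is defined. Consequently $\Pr(B_c)\le\Pr(A_c)/16$ for every $c$, and the expectation of $Y$ is at least $\frac12\sum_c\Pr(A_c)$.

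Each minimizing table contributes at least $(1-e^{-4})/2$ to this bound. By (1) there are $O(s\log\#R)$ of them, and $s=2L^2/w^2$. ∎

Sampling alone gives sparse strategies that are approximately optimal [14, 15]. Isolation makes the exactly optimal strategies sparse, so nothing is lost when votes are combined again. Parts (i) and (ii) below use basic solutions of matrix games, as in [18]. Part (iii) is the argument of [8].

**Lemma 2.** Let $C$ be $t$-isolated on a finite nonempty set $E$.

(i) Every uncovered $S\subseteq E$ has an uncovered subset with at most $t$ elements.

(ii) There is a set $B$ of at most $(1+\#C\,\#E)^t$ probability vectors, including the unit vectors, such that every covered $S\subseteq E$ lies in $h_b$ for some $b\in B$. Each $b\in B$ has some number $k\le t$ of nonzero coordinates, and these have a common denominator at most $(k+1)!$.

(iii) Each covered $T\subseteq E$ can be assigned a vector $\beta(T)\in B$ with $T\subseteq h_{\beta(T)}$, so that the following holds. If $T_0\subseteq\dots\subseteq T_s\subseteq E$ are covered and $T_{i+1}\not\subseteq h_{\beta(T_i)}$ for all $i<s$, then
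$$s\le t^2\ln(1+\#C\,\#E).$$

Both $B$ and $\beta$ are computable from $E$, $t$, the tolerances and the sets $c\cap E$.

**Proof.** For nonempty $S\subseteq E$, consider the game with payoff $G(v,c)=a(v,c)-r_c$, where $v\in S$ and $c\in C$. By the minimax theorem its value is
$$\min_b\max_{v\in S}G(v,b)=\max_\lambda\min_c G(\lambda,c).$$
The set $S$ is covered exactly when this value is at most 0.

(i) Take an optimal vertex $(\lambda,z)$ of the linear program that maximizes $z$ subject to $\sum\lambda_v=1$, $\lambda\ge0$ and $G(\lambda,c)\ge z$ for all $c$. At least $\#S+1$ constraints hold with equality. One is the normalization, and by isolation at most $t$ come from voters. Hence at least $\#S-t$ coordinates of $\lambda$ vanish. If $S$ is uncovered then $z>0$, so the support of $\lambda$ is uncovered too.

(ii) Take an optimal vertex $(b,z)$ of the dual program, which minimizes $z$ subject to $\sum b_c=1$, $b\ge0$ and $G(v,b)\le z$ for $v\in S$. Every voter in the support of $b$ minimizes $G(\lambda,c)$ for an optimal $\lambda$. The support therefore has some number $k\le t$ of elements.

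Since $(b,z)$ is a vertex, its $k$ nonzero weights and $z$ are uniquely determined by the normalization and $k$ of the equations $G(v,b)=z$. With $z'=z+\sum b_cr_c$, these equations become
$$\sum b_c=1,\qquad a(v_1,b)=\dots=a(v_k,b)=z'.\tag{2}$$
Their coefficients are $0$ and $\pm1$, so Cramer's rule gives the bound on the denominator.

Let $B$ consist of the probability vectors obtained as unique solutions of (2), with positive weights, from $k\le t$ voters and $k$ entries of $E$. There are at most $\sum_{k\le t}(\#C\,\#E)^k\le(1+\#C\,\#E)^t$ of them. The case $k=1$ gives the unit vectors.

(iii) Let $B_T=\{b\in B:T\subseteq h_b\}$, which is nonempty. Let $T^+$ be the set of entries of $E$ omitted by $h_b$ for fewer than $\#B_T/t$ members $b$ of $B_T$. Then $T\subseteq T^+$, and any $t$ or fewer entries of $T^+$ lie in a common vote. By (i), $T^+$ is covered. Let $\beta(T)$ be the first $b\in B$ with $T^+\subseteq h_b$.

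If $T_{i+1}\not\subseteq h_{\beta(T_i)}$, then $T_{i+1}$ has an entry outside $T_i^+$. Hence $\#B_{T_{i+1}}\le(1-1/t)\,\#B_{T_i}$. As $B_{T_s}$ is nonempty, $s\le t\ln\#B$. ∎

**Theorem 3.** Let $C$ be any family of $N\ge1$ partial functions and $E$ any finite nonempty set of entries. For some $t=O(\log^2(2N)\log(\#E+1))$ there is a family $H\supseteq C$ of at most $(1+N\#E)^t$ partial functions with the following properties.

(a) A subset of $E$ lies in a member of $H$ whenever each of its subsets with at most $t$ elements does.

(b) There is a learner that always guesses a member of $H$ containing its data, and makes at most $t^2\ln(1+N\#E)$ mistakes on any sequence from $E$ that lies in a member of $H$.

**Proof.** Apply Lemma 1 with $w=1/2$ to the tables $c\cap E$. Take $H=\{h_b:b\in B\}$ from Lemma 2. The learner applies $\beta$ to its data at the start and after each mistake. ∎

On a universal machine two further difficulties arise. The sets $\phi_p\cap E$ are only enumerable, so they may grow after tolerances have been assigned. Also, finitely many programs of each length must serve for entries of all sizes. Both difficulties are met by letting finite stages of the computations vote, with tolerances that decrease as the permitted entry size grows.

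In what follows, $\tilde O$ suppresses a fixed power of the logarithm of its argument.

**Theorem 4.** For every optimal machine there is a recursive length measure with $\|p\|\le|p|$ for all $p$, under which programs are recursively enumerable in order of nondecreasing length. There is also a limiting recursive function $\mu$ assigning a minimal program to each table, such that the following hold for every table $T$, with $m=\|T\|+\ell(T)+2$.

(a) $|\mu(T)|=\tilde O(m^6)$. In particular, $\|T\|\le K(T)=\tilde O(m^6)$.

(b) Some subtable $T'\subseteq T$ with $\tilde O(m^4)$ entries has $\|T'\|=\|T\|$.

(c) If $T_0\subseteq\dots\subseteq T_s=T$, and $\mu(T_i)$ is not a program for $T_{i+1}$ for any $i<s$, then $s=\tilde O(m^8)$.

**Proof.** Let $P_n=\{p:|p|\le n\}$. Let $E_i$ be the set of entries of size at most $2^i$, so that $\log\#E_i=O(2^i)$.

*The voters of level $n$.* For each $i=0,\dots,n+1$, enumerate without repetition the pairs $(p,v)$ with $p\in P_n$ and $v\in\phi_p\cap E_i$. Form a sequence of *snapshots of scale $i$* as follows. The first is the empty table. Whenever a pair $(p,v)$ appears, the next snapshot is the set of entries of $E_i$ found so far for $p$.

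There are at most $W_i=2^{n+1}\#E_i$ snapshots of scale $i$. Each is contained in some $\phi_p$ with $p\in P_n$. For every such $p$, the set $\phi_p\cap E_i$ occurs among them.

Feed these snapshots to the algorithm of Lemma 1, with $E=E_i$, $W=W_i$ and $w=1/((i+2)(i+3))$. Add $1/(i+3)$ to each tolerance it returns. This preserves isolation within the scale and places the tolerances of scale $i$ in the interval
$$\Big[\frac1{i+3},\ \frac1{i+2}\Big).$$

The voters of level $n$ are all these snapshots, together with the functions $\phi_p$ for $p\in P_n$. The latter receive tolerance 0 and are said to have scale $n+2$. A table is *$n$-covered* if it lies in a vote of these voters. Let $C_{n,j}$ be the family of those voters whose scale is at most $j$.

*Claim 1. An $n$-covered table $T\subseteq E_j$ lies in a vote of $C_{n,j}$.*

There is nothing to prove if $j\ge n+2$. Otherwise, take a voter of scale greater than $j$. It is contained in some $\phi_p$ with $p\in P_n$. Transfer its weight to the snapshot $\phi_p\cap E_j$ of scale $j$. No entry of $E_j$ loses support, and the tolerance does not decrease. Repeating this proves the claim.

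*Claim 2. $C_{n,j}$ is $t$-isolated on $E_j$, with $t=\tilde O((n+2^j+1)^3)$.*

A voter that minimizes over $C_{n,j}$ also minimizes within its own scale. By Lemma 1, scale $i\le\min(j,n+1)$ contributes $O((i+3)^4(n+2^i)^2\,2^i)$ such voters. Scale $n+2$ is present only when $j\ge n+2$, and then it has fewer than $2^j$ voters altogether. Summing proves the claim.

Thus Lemma 2 applies to $C_{n,j}$ and $E_j$. Write $\beta_{n,j}$ for the rule it provides, and note that $\log(\#C_{n,j}\,\#E_j)=O(n+2^j)$.

*The measure.* The *names* of level $n$ are the programs in $P_n$ and the pairs $(i,k)$ with $0\le i\le n+1$ and $1\le k\le W_i$. The pair $(i,k)$ names the $k$th snapshot of scale $i$, if that snapshot is ever formed. Let $Z$ be the number of names. A *ballot* of level $n$ assigns positive integer weights, with total at most $(Z+1)!$, to a nonempty set of names.

A ballot is interpreted as follows. Wait until every snapshot named has been formed and given its tolerance. Normalize the weights to a probability vector $b$. On input $x$, run the named programs in parallel. Output $y$ once voters of total weight at least $1-\sum b_cr_c$ are known to contain $(x,y)$. This computes $h_b$, or the empty function if a named snapshot is never formed.

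By optimality, a ballot together with its level translates effectively into a program. The ordinary length of that program is linear in the number of bits needed to write down the level, names and weights. Let $V_n$ be the set of programs obtained from ballots of level $n$. This finite set is computable from $n$. Define
$$\|q\|=\min\{n:q\in P_n\cup V_n\}.$$
Then $\|q\|\le|q|$, and the measure is recursive. Listing the sets $P_n\cup V_n$ in turn, without repetitions, enumerates the programs in order of nondecreasing length.

A table with a program in $P_n\cup V_n$ is $n$-covered. Conversely, an $n$-covered table has a program in $V_n$, by Claim 1 and the denominator bound in Lemma 2(ii). Hence
$$\|T\|=\min\{n:T\text{ is }n\text{-covered}\}.\tag{3}$$

*The minimizer.* Given $T$, let $n=\|T\|$, and let $j=j(T)$ be least with $T\subseteq E_j$. Let $\mu(T)$ be the program of the ballot for $\beta_{n,j}(T)$, written with least common denominator. It is a program for $T$ and belongs to $V_n$, so it is minimal.

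An oracle for the halting problem determines each set $\phi_p\cap E_i$, and hence determines when all snapshots of a given scale and level have appeared. The rest of the computation of $n$ and $\mu(T)$ is finite and effective. By the limit lemma, $\mu$ is limiting recursive.

*The bounds.* Since $n+2^j\le2m$, all levels $n'\le n$ and scales $j'\le j$ have $t=\tilde O(m^3)$ in Claim 2.

For (a), the ballot for $\mu(T)$ has at most $t$ names of $O(m)$ bits each, with weights of $O(t\log(t+1))$ bits each. Its total length is $\tilde O(m^6)$.

For (b), the table $T$ is not $n'$-covered for any $n'<n$. By Lemma 2(i) and Claim 1, each of these failures is witnessed by $\tilde O(m^3)$ entries. Let $T'$ be the union of the witnesses. By (3), $\|T'\|=n$.

For (c), both $\|T_i\|$ and $j(T_i)$ are nondecreasing in $i$. The sequence therefore splits into at most $n+j+1=O(m)$ blocks on which both are constant. By Lemma 2(iii), each block has $\tilde O(m^7)$ terms. ∎

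The dependence on entry size in (a) cannot be removed. If $K(T)$ were bounded by a polynomial in $\|T\|$ alone, Theorem 2(b) would contradict both (b) and (c).

The last theorem applies the result to Schubert's problem for infinite lists.

**Theorem 5.** With the measure of Theorem 4, let $f$ be a function whose minimal programs have length $n$, and let its entries be listed in any order. There is a minimizing learner, independent of $f$, whose guesses converge to a minimal program for $f$. Each guess is a limiting recursive function of the entries received. While all entries received have size at most $\ell$, the learner makes $\tilde O((n+\ell+2)^8)$ mistakes and changes of guess.

**Proof.** Start with $\mu(\emptyset)$. Keep the current guess until a mistake occurs, and then apply $\mu$ to all entries received. A minimal program remains minimal as long as it fits the data, so this is a minimizing learner. Its guesses are computable with an oracle for the halting problem, and Theorem 4(c) gives the bound.

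Every guess has length at most $n$, and a refuted guess never returns. There is therefore a last guess. It produces every entry of $f$ and has length at most $n$, so it is minimal for $f$. ∎

## 4. REMARKS ON INDUCTION AND THE CHOICE OF MEASURE

Schubert pictured a double limit as a growing community in which each thinker works toward an answer for a longer portion of the data. Let the $i$th thinker approximate the $i$th guess of Theorem 5. Every thinker then settles on an exactly minimal program for its own portion. Among thinkers whose entries have size at most $\ell$, only polynomially many different final opinions occur, although there may be exponentially many different portions.

The thinkers may also hold unrelated parts of one table. They can maintain a common subtable $S$, each compute $\mu(S)$ with the halting oracle, and let anyone who holds a counterexample add it to $S$. By Theorem 4(c), polynomially many announcements produce a minimal program for the whole table. With ordinary length, even two thinkers need exponentially many bits to determine the minimal length. On subsets of a critical table, they would have to decide whether the complements of their subsets are disjoint. This connection between Helly numbers and communication is due to Kane, Livni, Moran and Yehudayoff [19].

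These results count counterexamples and say nothing about running time. By Pager's theorem, $\mu$ cannot be made recursive. The construction also uses two freedoms of Schubert's formulation: a program may diverge outside its table, and several programs may have the same length. It is not settled here whether Theorem 3 holds with total two-valued functions throughout, or whether Theorem 4(c) has an analogue for a fixed enumeration of programs without ties.
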